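\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dep}{\mathcal{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}

\title{On the sample complexity of the kernel learning flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Ruan showed that the population gradient flow in the kernel learning problem suppresses Gaussian noise variables. They asked how many samples are needed, and how to discretize and initialize the flow. We study these questions for the Gaussian kernel in high dimension $d$. The whitened input consists of a sub-Gaussian signal of fixed dimension and an independent noise vector with Hanson--Wright concentration; neither part needs to be Gaussian. The label is centred and has all moments, and $k$ is the lowest degree of a polynomial correlated with it.

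We prove that a stochastic discretization of the flow, run on fresh batches, removes the noise and reaches approximately stationary metrics with nontrivial predictive power from $\tilde O(d^{\max(k,3)/2})$ samples. For $k\geq 3$ this exponent matches the low degree lower bound known for Gaussian inputs. Ordinary stochastic gradient descent with a scalar adaptive step size costs at most a further factor $\sqrt d$. The output identifies at least one signal direction, hence the index of a single-index model. We do not claim that it identifies every signal direction.
\end{abstract}

\section{Introduction}

\subsection{The kernel learning problem}

Let $X$ be a random vector in $V=\R^d$, let $Y$ be a real random variable, and fix $\lambda>0$. We use coordinates in which $\E[X]=0$ and $\mathrm{Cov}(X)=I$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian kernel $e^{-|x-x'|^2/2}$. For a positive semi-definite matrix $\Sigma=U^TU$, set
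\[
\J(\Sigma)=\min_{f\in\mathcal H}\ \frac12\E[(Y-f(UX))^2]+\frac\lambda2\norm{f}_{\mathcal H}^2 .
\]
The \emph{kernel learning problem} \cite{LR0} asks for the local minima of $\J$, in the hope that they single out the variables on which $Y$ depends. Li and Ruan \cite{LR} approach it through the flow
\begin{equation}\label{eq:flow}
\frac{d\Sigma}{dt}=-\frac12(\Sigma\, D\J+D\J\,\Sigma),
\end{equation}
which is the gradient flow for a metric $\mathfrak g$ with $|D\J|^2_{\mathfrak g}=\Tr(D\J\,\Sigma\,D\J)$. (Up to a constant, $\mathfrak g$ is the Bures--Wasserstein metric \cite{BJL}.) Their main discovery is that $w^T\Sigma w$ is a Lyapunov functional for every direction $w$ which carries independent Gaussian noise.

These results concern the population functional, and they do not say whether the flow can pick up a weak signal from data. In high dimension this is the main difficulty. If $Y$ is uncorrelated with all polynomials of degree less than $k$, then regression with a fixed kernel at the usual bandwidth needs about $d^k$ samples, and online gradient descent on a single neuron needs about $d^{k-1}$ \cite{BGJ}. Spectral methods designed for Gaussian inputs need only $d^{\max(1,k/2)}$, which is believed to be the limit for efficient algorithms \cite{DPLB,DLB}. The purpose of this paper is to show that for $k\geq3$, \emph{kernel learning reaches this exponent, and does so without Gaussianity}.

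\subsection{The discretized flow}\label{sect:scheme}

We call $\dep=\frac12\E[Y^2]-\J$ the \emph{depth}. After a change of time, (\ref{eq:flow}) becomes
\[
\dot\Sigma=G\Sigma+\Sigma G,\qquad G=D\log\dep .
\]
Given a batch of $n$ samples with label vector $y$, put $K_{ij}=e^{-(X_i-X_j)^T\Sigma(X_i-X_j)/2}$. The empirical functional and the empirical depth are
\[
\J_n(\Sigma)=\frac\lambda2\,y^T\big(n\lambda I+(K_{ij})\big)^{-1}y,\qquad
\dep_n(\Sigma)=\frac{\lambda|y|^2}{2(n\lambda+1)}-\J_n(\Sigma).
\]
The reference value in $\dep_n$ is the value of $\J_n$ when $(K_{ij})$ is the identity matrix. We write $\hat G=D\log\dep_n$. These formulas also make sense for indefinite symmetric $\Sigma$; wherever they are undefined, we set $\hat G=0$.

We use two kinds of steps, always with fresh batches. The \emph{plain step} is
\begin{equation}\label{eq:plain}
\Sigma^+=(I+h\hat G)\Sigma(I+h\hat G).
\end{equation}
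This is stochastic gradient descent on $U$ with a scalar step size, namely $U^+=U-\frac{h}{2\dep_n}\nabla_U\J_n$. The \emph{debiased step} uses the gradients $\hat G,\hat G'$ of two independent batches, and a parameter $u>0$:
\begin{equation}\label{eq:debiased}
\Sigma^+=\sym\big[(I+h\hat G)\Sigma(I+h\hat G')+uh^2(\hat G+I)(\hat G'+I)\big],
\end{equation}
where $\sym Z=(Z+Z^T)/2$. Both steps agree with the flow to first order in $h$. The second batch prevents the sampling error from being squared, and the last term keeps $\Sigma$ close to the positive cone.

The initial data and the schedule depend only on $d$. Let $L=\log d$, and
\begin{equation}\label{eq:schedule}
\begin{gathered}
\kappa=L^{-12},\qquad \sigma=\kappa d^{-1/2},\qquad \Sigma_0=\sigma I,\qquad T=\lceil L^9\rceil,\\
u_0=\sigma,\qquad h_t=L^{-2}\min(u_t,L^{-5}),\qquad u_{t+1}=u_t+h_t .
\end{gathered}
\end{equation}
The \emph{warm-up} consists of the steps with $u_t<L^{-5}$. The \emph{debiased scheme} uses (\ref{eq:debiased}) with $(h,u)=(h_t,u_t)$ during the warm-up. It then sets the negative eigenvalues of $\Sigma$ to zero, once, and continues with plain steps. The \emph{plain scheme} uses plain steps throughout. Each scheme consumes at most $2nT$ samples.

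\subsection{Main theorem}

\textbf{Assumptions}. There is an unknown orthogonal decomposition $V=S\oplus W$ with $\dim S=r$, and we write $X=(X_S,X_W)$.
\begin{enumerate}
\item The law of $(X_S,Y)$ on $\R^r\times\R$ does not depend on $d$. The vector $X_S$ is sub-Gaussian, $Y$ has finite moments of all orders, $\E[Y]=0$, and $\E[Y|X_S]\neq0$.
\item The noise $X_W$ is independent of $(X_S,Y)$. For some constant $a_0$ independent of $d$, and every symmetric matrix $Z$ on $W$ with Frobenius norm $|Z|_F\leq1$,
\begin{equation}\label{eq:HW}
\E\exp\big(|X_W^TZX_W-\Tr Z|/a_0\big)\leq2 .
\end{equation}
\end{enumerate}

The signal may be discrete, and its coordinates may be dependent. Condition (\ref{eq:HW}) holds for independent, uniformly sub-Gaussian coordinates in any orthonormal basis \cite{RV}, and also under a dimension free convex concentration or log-Sobolev inequality \cite{Ada}. We define
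\[
k=\min\{j:\ \E[YX_S^{\otimes j}]\neq0\}\geq1 .
\]
This is finite, because polynomials are dense in $L^2$ of a sub-Gaussian law. For Gaussian $X$ it is the \emph{information exponent}. Throughout, $d$ is large. Constants, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on the law of $(X_S,Y)$, on $a_0$ and on $\lambda$.

\begin{thm}\label{thm:main}
(See Sections \ref{sect:search}, \ref{sect:denoise}) Under the assumptions, run the debiased scheme with any batch size
\[
n\geq n_0:=d^{\max(k,3)/2}L^{12k+100}.
\]
There is a constant $c>0$ such that, with probability $1-O(L^{-1})$, the iterates $\Sigma_t$ with $T/2\leq t<T$ are positive semi-definite and satisfy the following.
\begin{enumerate}
\item (De-noising) The partial traces satisfy $\Tr_W\Sigma_t\lesssim L^{-10}$ and $\Tr_S\Sigma_t\geq c$.
\item (Prediction) The population functional satisfies $\J(\Sigma_t)\leq\frac12\E[Y^2]-c$.
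\item (Stationarity) The average of $|D\J(\Sigma_t)|^2_{\mathfrak g}$ over these $t$ is $O(L^{-2})$.
\end{enumerate}
\end{thm}

By item 1, a top unit eigenvector of $\Sigma_t$ lies within $O(L^{-5})$ of $S$. For $r=1$ this recovers the index. Apart from the whitening and the choice of a large enough batch, the scheme uses no knowledge of $k$, $r$, or the distribution of the data.

\begin{thm}\label{thm:plain}
(See Sections \ref{sect:search}, \ref{sect:denoise}) Under the same assumptions, the same conclusions hold for the plain scheme if $n\geq n_0:=d^{\max(k+1,3)/2}L^{12k+100}$.
\end{thm}

Thus ordinary stochastic gradient descent on the kernel ridge regression objective already improves on the exponent $k-1$, for every $k\geq4$. We have made no effort to optimize the powers of $L$.

\begin{eg}\label{eg:parity}
Let $X$ be standard Gaussian, and $Y=\mathrm{sign}(X_1\cdots X_k)$ in an unknown orthonormal basis, with $k\geq3$. By the lower bound in \cite[Section 3]{DLB}, polynomial tests of degree $O(\log^2d)$ cannot distinguish this model from independent labels using $d^{k/2-\epsilon}$ samples, for any $\epsilon>0$. In this sense the exponent in Theorem \ref{thm:main} is optimal over our class of models for each $k\geq3$.
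\end{eg}

\begin{rmk}
The following computation motivates the initial data; it is not used in the proofs. For Gaussian noise and $\Sigma=sI$ with $s$ small, the variable $Y_iY_jK_{ij}$ has mean of order $s^k(1+2s)^{-d/2}$ and second moment of order $(1+4s)^{-d/2}$. Its average over the pairs in a batch therefore has signal-to-noise ratio $O(ns^ke^{-cds^2})$. At the customary scale $s=1/d$, nothing is visible until $n\approx d^k$. The bound is largest for $s\approx d^{-1/2}$, where $\Sigma$ has bounded \emph{Frobenius norm} rather than bounded trace. There the kernel matrix is exponentially close to the identity, which is why we normalize the gradient by the depth.
\end{rmk}

The proof has two parts. In Section \ref{sect:search} the signal block of $\Sigma$ grows from size $\sigma$ to a constant size, while the noise block hardly moves. In Section \ref{sect:denoise} the noise block decays. This takes time of order $\log d$, so a Gr\"onwall estimate on its Frobenius norm would lose a power of $d$. We avoid the loss by means of the continuous family of Lyapunov functionals of \cite{LR}, which survives approximately for non-Gaussian noise.

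\section{Background: gradient formula and moment estimates}

\subsection{First variation formula}

A prime on a random variable denotes an independent copy, and $\E'$ integrates over this copy. We write $\Delta=X-X'$ and $K=e^{-\Delta^T\Sigma\Delta/2}$. Let $\K g=\E'[Kg']$, acting on $L^2$ of the law of $(X,Y)$.

For $\Sigma\geq0$ we have $0\leq\K\leq1$. The residual of the ridge regression is $\varrho=\lambda(\lambda+\K)^{-1}Y$, and $\J=\frac12\langle Y,\varrho\rangle$. The function $Y-\varrho=\K\varrho/\lambda$ is uniformly bounded. Differentiating the resolvent (\emph{cf.} \cite[Theorem 2.3]{LR}) gives
\begin{equation}\label{eq:G}
\dep=\frac{\E[Y\varrho'K]}{2\lambda},\qquad
D\log\dep=-\frac{\E[\varrho\varrho'K\Delta\Delta^T]}{2\E[Y\varrho'K]} .
\end{equation}

For a batch, let $\K^\circ$ be the matrix with off-diagonal entries $K_{ij}/n$ and zero diagonal. Put $\lambda_n=\lambda+1/n$, $\hat\varrho=\lambda_n(\lambda_n+\K^\circ)^{-1}y$ and $\Delta_{ij}=X_i-X_j$. The same computation gives $\dep_n=\frac{\lambda}{2n\lambda_n^2}y^T\K^\circ\hat\varrho$, and
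\begin{equation}\label{eq:Ghat}
\hat G=-\frac{\sum_{i\neq j}\hat\varrho_i\hat\varrho_jK_{ij}\Delta_{ij}\Delta_{ij}^T}{2\sum_{i\neq j}Y_i\hat\varrho_jK_{ij}} .
\end{equation}
The diagonal terms are absent because $K_{ii}$ does not depend on $\Sigma$. For vectors in $\R^n$ we write $|v|_n^2=\frac1n\sum v_i^2$.

\subsection{Moment bounds}

We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_p$ for the $L^p$ norm, and $\Pi_S,\Pi_W$ for the orthogonal projections. With respect to $S\oplus W$, we always use the notation
\[
\Sigma=\begin{bmatrix}A&B^T\\B&C\end{bmatrix},\qquad z=e^{-\Tr C},\qquad K_A=e^{-\Delta_S^TA\Delta_S/2}.
\]
Then
\begin{equation}\label{eq:factor}
K/z=K_Ae^{-\zeta-\chi},\qquad \zeta=\Delta_W^TB\Delta_S,\qquad \chi=\tfrac12\Delta_W^TC\Delta_W-\Tr C .
\end{equation}

\begin{lem}\label{lem:moments}
The vector $\Delta$ is sub-Gaussian uniformly in $d$. In the sub-exponential norm, for symmetric $Z$,
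\[
\norm{\Delta_W^TZ\Delta_W-2\Tr Z}_{\psi_1}\lesssim|Z|_F,\qquad
\norm{|B^T\Delta_W|^2}_{\psi_1}\lesssim|B|_F^2,\qquad
\norm{\zeta}_{\psi_1}\lesssim|B|_F .
\]
\end{lem}

\begin{proof}
Rank one matrices in (\ref{eq:HW}) show that $X_W$ is sub-Gaussian. Summing over rows, $\norm{|Z\Delta|^2}_{\psi_1}\lesssim|Z|_F^2$ for any matrix $Z$, and likewise for $X$. This gives the last two bounds. For the first, (\ref{eq:HW}) handles everything except the cross term $X_W^TZX_W'$. Given $X_W'$, its moment generating function at $s$ is at most $\exp(O(s^2|ZX_W'|^2))$. This has bounded expectation when $|s||Z|_F$ is a small constant.
\end{proof}

\subsection{Vanishing moments}

By the definition of $k$, the label $Y$ is orthogonal to polynomials in $X_S$ of degree less than $k$. Hence $YY'$ is orthogonal to polynomials in $\Delta_S$ of degree less than $2k$.

\begin{lem}\label{lem:taylor}
Let $f$ be a smooth function on $S$ with $|D^jf(x)|\leq be^{a|x|^2}$ for $0\leq j\leq2k$, where $a$ is a constant. Let $p$ be a polynomial of degree at most $m\leq2$ with bounded coefficients. Then for $u$ below a small constant,
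\[
|\E[Yp(X_S)f(\sqrt uX_S)]|\lesssim bu^{(k-m)/2},\qquad
|\E[YY'p(\Delta_S)f(\sqrt u\Delta_S)]|\lesssim bu^{k-m/2}.
\]
\end{lem}

\begin{proof}
Let $j=k-m$ (resp. $j=2k-m$). If $j\leq0$, the bound on $f$ suffices. Otherwise the Taylor polynomial of $f$ of degree $j-1$ contributes nothing, and the remainder is $O(b|x|^je^{a|x|^2})$. The resulting expectation is finite for small $u$, since $X_S$ is sub-Gaussian.
\end{proof}

The function $\varphi(A)=\E[YY'K_A]$ is smooth near $A=0$. Expanding the exponential,
\begin{equation}\label{eq:P}
\varphi(A)=P(A)+O(\norm A^{k+1}),\qquad D\varphi(A)=DP(A)+O(\norm A^k),
\end{equation}
where $P(A)=\frac1{k!}\E[YY'(-\frac12\Delta_S^TA\Delta_S)^k]$ is homogeneous of degree $k$. If $\omega$ is a standard Gaussian vector in $S$, then $\frac1{k!}(-\frac12|\Delta_S|^2)^k=\frac{(-1)^k}{(2k)!}\E_\omega(\omega\cdot\Delta_S)^{2k}$. Only the middle term of the binomial expansion survives against $YY'$, so
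\[
P(I)=(k!)^{-2}\,\E_\omega\big(\E[Y(\omega\cdot X_S)^k]\big)^2>0 .
\]

\section{Gradient dynamics: finding the signal}\label{sect:search}

We prove the two theorems together, with $n_0$ as in the respective statement.

\subsection{The gradient at small scales}

The signal block will have size comparable to $u_t$. Let $\bar u<1$ be a small constant. For $\sigma\leq u\leq\bar u$ we introduce a rescaling and a scale invariant functional,
\[
\Lambda=u^{-1/2}\Pi_S+\Pi_W,\qquad \Phi(A)=\log P(A)-k\log\Tr A .
\]

\begin{Def}\label{def:R}
A symmetric matrix $\Sigma$ belongs to $\mathcal R(u)$ if $P(A)>0$ and
\[
\Lambda\Sigma\Lambda\geq-\kappa I,\quad |C-\sigma I|_F\leq\frac\kappa2,\quad
\frac u2\leq\Tr A\leq2(r+3k)u,\quad \Phi(A)\geq\Phi(I)-1 .
\]
\end{Def}

On $\mathcal R(u)$ we have
\begin{equation}\label{eq:Rbounds}
\norm A\lesssim u,\quad P(A)\asymp u^k,\quad |C|_F\leq\tfrac32\kappa,\quad |B|_F\lesssim\sqrt{\kappa u},\quad z\leq e^{-\kappa\sqrt d/3}.
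\end{equation}
The bound on $B$ is the Cauchy--Schwarz inequality for the form $\Lambda\Sigma\Lambda+\kappa I$. The bound on $z$ follows from $\Tr C\geq\sigma(d-r)-\kappa\sqrt d/2$. In particular $|\Lambda\Sigma\Lambda|_F\lesssim1$. By (\ref{eq:factor}) and Lemma \ref{lem:moments}, $\norm{K/z}_8\lesssim1$ if $\bar u$ is small.

Since $z$ is exponentially small, the residual is essentially $Y$. \emph{In this section} we therefore compare $\hat G$ with
\[
G=-\frac H{2Q},\qquad H=\E[YY'(K/z)\Delta\Delta^T],\qquad Q=\E[YY'K/z].
\]

\begin{lem}\label{lem:G1}
Let $\Sigma\in\mathcal R(u)$ and $\Gamma=D\log P(A)$. Then $Q\asymp u^k$, $\norm\Gamma\lesssim1/u$, and
\[
\norm{G_{SS}-\Gamma}\lesssim\frac{u+\sqrt\kappa}u,\qquad |G_{WS}|_F\lesssim\sqrt{\kappa/u},\qquad |G_{WW}+I|_F\lesssim\sqrt\kappa .
\]
In particular $|\Lambda^{-1}(G+I)\Lambda^{-1}|_F\lesssim1$ and $\norm{\Lambda^{-1}G\Lambda^{-1}}\lesssim1$.
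\end{lem}

\begin{proof}
Let $g$ be one of $1$, $v\cdot\Delta_W$, or $\Delta_W^TZ\Delta_W-2\Tr Z$, with $|v|=|Z|_F=1$. Put $\tilde A=A/u$, $\tilde B=B/\sqrt u$, and
\[
f(x)=e^{-x^T\tilde Ax/2}\,\E\big[g\,(e^{-\Delta_W^T\tilde Bx-\chi}-1)\big].
\]
By Lemma \ref{lem:moments} and (\ref{eq:Rbounds}), $g$ has bounded moments, $\tilde B^T\Delta_W$ has sub-Gaussian norm $O(\sqrt\kappa)$, and $\norm\chi_{\psi_1}\lesssim\kappa$. Hence Lemma \ref{lem:taylor} applies to $f$ with $b\lesssim\sqrt\kappa$. By the independence of the noise, for $p$ of degree $m$,
\[
\E[YY'p(\Delta_S)\,g\,K/z]=\E[g]\,\E[YY'p(\Delta_S)K_A]+O(\sqrt\kappa\,u^{k-m/2}).
\]
Taking $g=1$ gives $Q=\varphi(A)+O(\sqrt\kappa u^k)$ and $H_{SS}=-2D\varphi(A)+O(\sqrt\kappa u^{k-1})$. Together with (\ref{eq:P}), this proves the claims on $Q$ and $G_{SS}$. The other two choices of $g$ have mean zero. They give $|H_{WS}|_F\lesssim\sqrt\kappa u^{k-1/2}$ and $|H_{WW}-2QI|_F\lesssim\sqrt\kappa u^k$.
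\end{proof}

\subsection{Sampling error}

For $\sigma\leq u\leq1$, set
\[
\varepsilon=L^{10}(n_0u^k)^{-1/2},\qquad \theta=\varepsilon(1+u\sqrt d),\qquad \delta=L^{-20}.
\]
The batch size enters the proof only through the next two inequalities. Since $1+u\sqrt d\leq2u\sqrt d/\kappa$, in both theorems
\begin{equation}\label{eq:small1}
(1+u\sqrt d)\,\theta^2\leq\frac{8L^{56}d^{3/2}u^{3-k}}{n_0}\leq\frac{8L^{56+12k}d^{\max(k,3)/2}}{n_0}\leq\delta^2 .
\end{equation}
In particular $\varepsilon\leq\theta\leq\delta$. Moreover, at every scale $u\leq1$ where plain steps are used,
\begin{equation}\label{eq:small2}
\sqrt d\,\theta^2\leq\delta .
\end{equation}
In Theorem \ref{thm:main} this follows from (\ref{eq:small1}) and $u\geq L^{-5}$. In Theorem \ref{thm:plain} it follows from $\sqrt d\,\theta^2\leq4L^{44}d^{3/2}u^{2-k}/n_0$.

We call an event \emph{likely} if it has probability $1-O(L^{-10})$, conditionally on the past.

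\begin{lem}\label{lem:sample1}
Let $\Sigma\in\mathcal R(u)$ and the matrices $Z_1,Z_2$ be independent of the batch. Then it is likely that
\[
|Z_1(\hat G-G)Z_2|_F\lesssim\varepsilon\,|Z_1\Lambda|_F\,|\Lambda Z_2|_F .
\]
\end{lem}

\begin{proof}
Let $H_n,Q_n$ be the averages over pairs $i\neq j$ which correspond to $H,Q$. Take unit vectors $v_1,v_2$, each lying in $S$ or in $W$, and let $m$ of them lie in $S$. Then $v_1^TH_nv_2$ is a U-statistic with the symmetric kernel
\[
\xi=YY'(K/z)(v_1\cdot\Delta)(v_2\cdot\Delta),\qquad \norm\xi_2\lesssim1 .
\]
Fix $(X,Y,X_W')$, and view $K/z$ as a function of $\sqrt uX_S'$. It satisfies the hypothesis of Lemma \ref{lem:taylor} with
\[
b\lesssim\exp\big(|\chi|+O(u|X_S|^2+|\tilde B^T\Delta_W|^2)\big),
\]
and $\norm b_8\lesssim1$ if $\bar u$ is small. The first estimate of that lemma and H\"older's inequality give $\norm{\E[\xi|X,Y]}_2\lesssim u^{(k-m)/2}$. Hoeffding's formula \cite{Hoe} bounds the variance of the U-statistic by $\frac4n\norm{\E[\xi|X,Y]}_2^2+\frac2{n(n-1)}\norm\xi_2^2$. Since $n\geq n_0\geq u^{-k}$, bilinearity gives, for arbitrary $v_1,v_2\in V$,
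\[
\mathrm{Var}(v_1^TH_nv_2)\lesssim\frac{u^k}{n_0}|\Lambda v_1|^2|\Lambda v_2|^2,\qquad\text{and likewise}\quad \mathrm{Var}(Q_n)\lesssim\frac{u^k}{n_0}.
\]
We sum over the rows of $Z_1$ and the columns of $Z_2$, and apply Markov's inequality. Thus it is likely that
\begin{equation}\label{eq:Ustat}
|Z_1(H_n-H)Z_2|_F\lesssim\varepsilon u^k|Z_1\Lambda|_F|\Lambda Z_2|_F,\qquad |Q_n-Q|\lesssim\varepsilon u^k .
\end{equation}

By (\ref{eq:Ghat}), $\hat G=-\hat H/(2\hat Q)$, where $\hat H$ and $\hat Q$ arise from $H_n$ and $Q_n$ on replacing $Y_iY_j$ by $\hat\varrho_i\hat\varrho_j$ and by $Y_i\hat\varrho_j$. It is likely that $|y|_n\lesssim1$ and $|\K^\circ|_F\lesssim L^5z$. Then $\lambda_n+\K^\circ$ is invertible and $|\hat\varrho-y|_n\lesssim L^5z$. The variable $(K/z)|Z_1\Delta||Z_2^T\Delta|$ has $L^2$ norm $O(|Z_1|_F|Z_2|_F)$. By Cauchy--Schwarz over the pairs and Markov's inequality, it is likely that
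\begin{equation}\label{eq:replace}
|Z_1(\hat H-H_n)Z_2|_F\lesssim L^5|\hat\varrho-y|_n|Z_1|_F|Z_2|_F,\qquad |\hat Q-Q_n|\lesssim L^5|\hat\varrho-y|_n .
\end{equation}
Since $z$ is smaller than any power of $1/d$, (\ref{eq:Ustat}) also holds for $\hat H,\hat Q$. In particular $\hat Q\geq Q/2>0$. The claim now follows from Lemma \ref{lem:G1} and
\[
\hat G-G=-\frac{\hat H-H}{2\hat Q}-\frac{\hat Q-Q}{\hat Q}\,G . \qedhere
\]
\end{proof}

\subsection{One step of the scheme}

Let $\Sigma\in\mathcal R(u)$, and let $h$ be given by (\ref{eq:schedule}), so that $L^{-7}\leq h/u\leq L^{-2}$ and $h\leq L^{-7}$. Put $M=I+hG$. The step without sampling error is $F=M\Sigma M$ in the plain case, and $F=M\Sigma M+uh^2(G+I)^2$ in the debiased case.

\begin{lem}\label{lem:step}
It is likely that $|\Lambda(\Sigma^+-F)\Lambda|_F\lesssim\delta$. On this event,
\begin{equation}\label{eq:step}
A^+=A+h(\Gamma A+A\Gamma)+O\big(h(u+L^{-2})\big),\qquad |C^+-C|_F\lesssim h\kappa+\delta .
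\end{equation}
\end{lem}

\begin{proof}
Write $N=\hat G-G$ and $N'=\hat G'-G$. Both $h\Lambda^2$ and $u\Lambda^2$ have operator norm at most $1$ and Frobenius norm $O(1+u\sqrt d)$. By Lemma \ref{lem:G1}, $\norm{\Lambda^{-1}M\Lambda}\lesssim1$, so
\[
|\Lambda\Sigma M\Lambda|_F\lesssim1,\qquad |uh\Lambda(G+I)\Lambda|_F\lesssim1 .
\]
Lemma \ref{lem:sample1} with $Z_1=h\Lambda$ now bounds the terms which are linear in $N$:
\[
|h\Lambda N\Sigma M\Lambda|_F+|uh^2\Lambda N(G+I)\Lambda|_F\lesssim\theta .
\]
The same holds for $N'$. For the quadratic terms of the debiased step, we apply Lemma \ref{lem:sample1} first to $N$ conditionally on $N'$, and then to $N'$:
\begin{align*}
|h^2\Lambda N\Sigma N'\Lambda|_F&\lesssim\theta\,|h\Lambda\Sigma N'\Lambda|_F\lesssim\theta^2,\\
|uh^2\Lambda NN'\Lambda|_F&\lesssim\theta\,|uh\Lambda N'\Lambda|_F\lesssim(1+u\sqrt d)\,\theta^2 .
\end{align*}
In a plain step $\Sigma\geq0$, and the quadratic term satisfies
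\[
|h^2\Lambda N\Sigma N\Lambda|_F\leq|h\Lambda N\Sigma^{1/2}|_F^2\lesssim\theta^2\Tr(\Lambda\Sigma\Lambda)\lesssim\sqrt d\,\theta^2 .
\]
The first claim follows from (\ref{eq:small1}) and (\ref{eq:small2}).

It remains to read off the diagonal blocks of $F$ from Lemma \ref{lem:G1} and (\ref{eq:Rbounds}). At first order in $h$,
\[
(G\Sigma)_{SS}=G_{SS}A+G_{SW}B=\Gamma A+O(u+\sqrt\kappa),\qquad
|(G\Sigma)_{WW}|_F=|G_{WS}B^T+G_{WW}C|_F\lesssim\kappa .
\]
At second order, both $G\Sigma G$ and $u(G+I)^2$ have signal block $O(1/u)$, and noise block $O(\kappa)$ in Frobenius norm. The sampling error in $A^+$ is $O(\delta u)$. Finally, each of $\sqrt\kappa$, $h/u$ and $\delta u/h$ is at most $L^{-2}$.
\end{proof}

\subsection{Approximate positivity}

The debiased step can leave the positive cone. A small negative eigenvalue of $A$ could then be amplified by a power of $d$ during the warm-up. The last term in (\ref{eq:debiased}) prevents this.

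\begin{lem}\label{lem:positive}
Let $\alpha=L^{-3}$. Suppose that $\Sigma\in\mathcal R(u)$ and $\Sigma\geq-\mu\Lambda^{-2}$, with $0\leq\mu\leq\kappa$. Then for the debiased step, $F\geq-(1+2\alpha)\mu\Lambda^{-2}$.
\end{lem}

\begin{proof}
Put $\Omega=\Lambda^{-2}=u\Pi_S+\Pi_W$. Then $M\Sigma M\geq-\mu M\Omega M$, and
\[
M\Omega M\leq(1+\alpha)\Omega+\frac{2h^2}\alpha\big(uG\Pi_SG+G\Pi_WG\big).
\]
We have $uG\Pi_SG\leq2u(G+I)^2+2\Omega$ and $h^2G\Pi_WG\leq\norm{h\Pi_WG\Lambda}^2\Omega$. By Lemma \ref{lem:G1}, $\norm{h\Pi_WG\Lambda}^2\lesssim\kappa h^2/u^2+h^2\lesssim L^{-14}$. Therefore
\[
M\Omega M\leq(1+2\alpha)\Omega+\frac4\alpha uh^2(G+I)^2 .
\]
Since $4\mu\leq\alpha$, the term $uh^2(G+I)^2$ in $F$ absorbs $\mu$ times the last summand.
\end{proof}

\subsection{Growth of the signal}

\begin{prop}\label{prop:search}
There are a constant $c_1>0$ and a time $t_*\lesssim L^7$ after the warm-up, such that with probability $1-O(L^{-3})$ the iterate $\Sigma_{t_*}$ satisfies
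\[
\Sigma\geq0,\qquad \varphi(A)\geq c_1,\qquad \Tr A\lesssim1,\qquad |C|_F\leq\tfrac32\kappa .
\]
\end{prop}

\begin{proof}
Let $u_*\leq\bar u/2$ be a small constant, and let $t_*$ be the first time with $u_t\geq u_*$. The warm-up has at most $L^3$ steps, and $t_*\lesssim L^7$. We show by induction that $\Sigma_t\in\mathcal R(u_t)$ for $t\leq t_*$, assuming the likely event of Lemma \ref{lem:step} at each step. The case $t=0$ is clear. The implicit constants below do not depend on $u_*$.

\emph{Positivity.} The matrix $\Lambda^{-2}$ increases with $u$. By Lemmas \ref{lem:step} and \ref{lem:positive}, during the warm-up $\Sigma_t\geq-\mu_t\Lambda^{-2}$, where $\mu_0=0$ and $\mu_{t+1}=(1+2L^{-3})\mu_t+O(\delta)$. Hence $\mu_t\lesssim L^3\delta=L^{-17}\ll\kappa$. Plain steps preserve the positive cone, so for them we can take $\mu_t=0$.

\emph{The noise block.} By (\ref{eq:step}), the steps up to time $t$ move $C$ by $O(u_t\kappa+t\delta)=O(u_t\kappa)+o(\kappa)$ in total. This is less than $\kappa/4$ if $u_*$ is small, and it is $o(\kappa)$ at the end of the warm-up.

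\emph{The projection.} The block $C$ is a compression of $\Sigma$ of codimension $r$. By eigenvalue interlacing, the sum of the squares of the negative eigenvalues of $\Sigma$ is at most $r\mu_t^2+|C-\sigma I|_F^2$. So the projection at the end of the warm-up changes $\Sigma$ by $o(\kappa)$ in Frobenius norm. At that time $u_t\geq L^{-5}\gg\kappa$, hence $\Tr A/u_t$ and $\Phi(A)$ change by $o(1)$.

\emph{The size of the signal block.} Euler's identity gives $\Tr(A\Gamma)=k$. By (\ref{eq:step}), each step increases $\Tr A$ by an amount between $kh$ and $3kh$, if $u_*$ is small. Since $\Tr A_0=ru_0$, we get $1-o(1)\leq\Tr A_t/u_t\leq r+3k+o(1)$.

\emph{The shape of the signal block.} We compute
\[
\langle D\Phi(A),\Gamma A+A\Gamma\rangle=2\Big(\Tr(\Gamma A\Gamma)-\frac{\Tr(A\Gamma)^2}{\Tr A}\Big).
\]
For $A\geq0$ this is nonnegative by Cauchy--Schwarz. In general we apply Cauchy--Schwarz to $A+\mu_tuI\geq0$, and obtain the lower bound $-O(\mu_t/u)$. Since $A^+-A=O(h)=o(u)$, we have $D\Phi=O(u^{-1})$ and $D^2\Phi=O(u^{-2})$ on the segment from $A$ to $A^+$. Thus (\ref{eq:step}) gives
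\[
\Phi(A^+)\geq\Phi(A)-O\big(h+L^{-2}h/u\big).
\]
Now $\sum h_t\leq2u_*$ and $\sum h_t/u_t\leq2\log(1/\sigma)\lesssim L$. The total loss in $\Phi$ is $O(u_*)+o(1)$, which is less than $1$ for small $u_*$.

This closes the induction. At time $t_*$, (\ref{eq:P}) and (\ref{eq:Rbounds}) give $\varphi(A)\gtrsim u_*^k$, as well as the other bounds.
\end{proof}

\section{De-noising and approximate stationarity}\label{sect:denoise}

From time $t_*$ onwards, $\Sigma\geq0$ and all steps are plain, with $h=L^{-7}$. The factor $z$ will now increase to nearly $1$, so we must keep the true residual. In this section $G=D\log\dep$, as in (\ref{eq:G}).

\subsection{Noise as a ridge parameter}

To leading order, the noise block multiplies the kernel by $z$, which amounts to replacing $\lambda$ by $\lambda/z$. Let $\K_A$ be the integral operator with kernel $K_A$. For $A\geq0$ and $0\leq z\leq1$, define
\[
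\varrho_0=\lambda(\lambda+z\K_A)^{-1}Y,\qquad
\Psi(A,z)=(\lambda+z)\langle Y,\K_A(\lambda+z\K_A)^{-1}Y\rangle .
\]
The map $A\mapsto\K_A$ has bounded derivatives in Hilbert--Schmidt norm on the positive cone. So $\Psi$ and its first two derivatives are bounded. For $0\leq x\leq1$, the function $(\lambda+z)x/(\lambda+zx)$ is nondecreasing in $z$. Hence \emph{$\Psi$ is nondecreasing in $z$}, and
\begin{equation}\label{eq:Psi}
\varphi(A)=\Psi(A,0)\leq\Psi(A,z)\leq(1+\lambda^{-1})\varphi(A).
\end{equation}
Where $\Psi\geq c_1/2$, we have $\langle Y,\K_A\varrho_0\rangle=\lambda\Psi/(\lambda+z)\gtrsim1$. There we now put
\[
\Gamma=D_A\log\Psi=-\frac{\E[\varrho_0\varrho_0'K_A\Delta_S\Delta_S^T]}{2\langle Y,\K_A\varrho_0\rangle},\qquad
\beta=\frac{\langle\varrho_0,\K_A\varrho_0\rangle}{\langle Y,\K_A\varrho_0\rangle}\in\Big[\frac\lambda{1+\lambda},1\Big].
\]
The range of $\beta$ follows from the spectral theorem. Since $K_A\,\Delta_S^TA\Delta_S\leq1$, there is a constant $a_1\geq1$ with $|\Tr(A\Gamma)|\leq a_1$.

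\begin{Def}
A matrix $\Sigma\geq0$ belongs to $\mathcal R_*$ if
\[
\Psi(A,z)\geq c_1/2,\qquad \Tr A\leq3a_1L^2,\qquad |C|_F\leq2\kappa .
\]
\end{Def}

Put $\eta=L^{-5}$. On $\mathcal R_*$ we have $|B|_F^2\leq\norm C\Tr A\lesssim\eta^2$, $|C|_F\lesssim\eta^2$ and $\Tr\Sigma\lesssim\sqrt d$.

\begin{lem}\label{lem:G2}
Let $\Sigma\in\mathcal R_*$. Then, in operator norm,
\begin{equation}\label{eq:G2}
G=\begin{bmatrix}\Gamma&0\\0&-\beta I\end{bmatrix}+O(\eta),\qquad
\frac{\dep(\Sigma)}z=\frac{\Psi(A,z)}{2(\lambda+z)}+O(\eta).
\end{equation}
Let $G^{\rm Gauss}$ be the value of $G$ when $X_W$ is replaced by a standard Gaussian vector. Then $|G_{WS}-G^{\rm Gauss}_{WS}|_F\lesssim\eta^2$.
\end{lem}

\begin{proof}
By (\ref{eq:factor}), Lemma \ref{lem:moments} and $K_A\leq1$,
\begin{equation}\label{eq:expand}
\norm\zeta_8\lesssim\eta,\qquad \norm{K/z-K_A(1-\zeta)}_8\lesssim\eta^2 .
\end{equation}
The resolvent identity gives $\varrho=\varrho_0+\varrho_1+O(\eta^2)$ in $L^2$, where
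\[
\varrho_1=z(\lambda+z\K_A)^{-1}\E'[K_A\zeta\varrho_0']=\frac z\lambda\,X_W^TB\,\E'[K_A\Delta_S\varrho_0'],\qquad \norm{\varrho_1}_2\lesssim\eta .
\]
Here we used that $\varrho_0$ depends only on $(X_S,Y)$, and that $\K_A$ annihilates functions which are linear in $X_W$.

We insert these expansions in (\ref{eq:G}), after dividing the numerator and the denominator by $z$. Every error term is estimated by Cauchy--Schwarz, with the product of the two residual factors on one side. At order zero, independence and $\E[\Delta_W\Delta_W^T]=2I$ give (\ref{eq:G2}). At the next order, for unit vectors $w\in W$ and $v\in S$,
\[
\E[\varrho\varrho'(K/z)(w\cdot\Delta)(v\cdot\Delta)]
=\E\big[\big(\varrho_0\varrho_0'(1-\zeta)+\varrho_1\varrho_0'+\varrho_0\varrho_1'\big)K_A(w\cdot\Delta)(v\cdot\Delta)\big]+O(\eta^2).
\]
The integrand on the right is a polynomial of degree at most two in $(X_W,X_W')$. So its expectation is the same as for Gaussian noise. This expectation is $O(\eta)$, and the denominator is $2\langle Y,\K_A\varrho_0\rangle+O(\eta)$ for both noise laws. The last claim follows.
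\end{proof}

\subsection{Approximate monotonicity for non-Gaussian noise}

We recall the de-noising theorem of Li and Ruan, in infinitesimal form.

\begin{thm}\label{thm:LR}
\cite[Theorem 1.4]{LR} Suppose that $X_W$ is standard Gaussian and independent of $(X_S,Y)$, and that $\E[Y^2]+\E[|X|^8]<\infty$. Then $w^T(\Sigma\,D\J+D\J\,\Sigma)w\geq0$ for every $\Sigma\geq0$ and $w\in W$.
\end{thm}

Because this holds for all $w\in W$ at once, it is a matrix inequality, and so it controls the Frobenius norm.

\begin{prop}\label{prop:monotone}
Let $\Sigma\in\mathcal R_*$ and $F=(I+hG)\Sigma(I+hG)$. Then for a constant $c_2>0$,
\begin{align*}
|F_{WW}|_F&\leq|C|_F+O(h\eta^3),\\
\Tr F_{WW}&\leq(1-2c_2h)\Tr C+O(h\eta^2),\\
F_{SS}&=A+h(\Gamma A+A\Gamma)+O(hL^{-3}).
\end{align*}
\end{prop}

\begin{proof}
We have $(G\Sigma)_{WW}=G_{WS}B^T+G_{WW}C$. By Lemma \ref{lem:G2}, applied to both noise laws, this differs from $(G^{\rm Gauss}\Sigma)_{WW}$ by $O(\eta^3)$ in Frobenius norm. Theorem \ref{thm:LR} says that $\sym(G^{\rm Gauss}\Sigma)_{WW}\leq0$. By (\ref{eq:G2}),
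\[
|(G\Sigma G)_{WW}|_F\lesssim L^2\eta^2,\qquad \Tr(G\Sigma G)_{WW}\lesssim L^2\eta^2+\Tr C,
\]
and we note that $hL^2=\eta$. Thus $0\leq F_{WW}\leq C+Z$ for a symmetric matrix $Z$ with $|Z|_F\lesssim h\eta^3$. The Frobenius norm is monotone on the positive cone, which gives the first claim.

The second claim follows from $\Tr(G_{WW}C)\leq-(\beta-O(\eta))\Tr C$ and $|\Tr(G_{WS}B^T)|\lesssim\eta^2$. For the third, $(G\Sigma)_{SS}=\Gamma A+O(\eta L^2)$ and $h(G\Sigma G)_{SS}=O(hL^2)$.
\end{proof}

\subsection{Sampling error}

\begin{lem}\label{lem:sample2}
Let $\Sigma\in\mathcal R_*$. It is likely that $|\Sigma^+-F|_F\lesssim h\delta$ and $|\Tr_W(\Sigma^+-F)|\lesssim h\delta\Tr\Sigma$.
\end{lem}

\begin{proof}
Let $\varepsilon=L^{10}n_0^{-1/2}$. By (\ref{eq:small1}) at $u=1$, $\varepsilon^2d^{3/2}\leq\delta^2$. We first show that for $N=\hat G-G$ and fixed matrices $Z_1,Z_2$, it is likely that
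\begin{equation}\label{eq:sample2}
|Z_1NZ_2|_F\lesssim\varepsilon|Z_1|_F|Z_2|_F .
\end{equation}
Evaluate the population residual $\varrho$ on the batch. Since $\lambda(Y-\varrho)=\K\varrho$,
\[
(\lambda_n+\K^\circ)(\hat\varrho-\varrho)=\frac{\lambda_n}\lambda\K\varrho-\K^\circ\varrho .
\]
Each entry on the right has second moment $O(1/n)$, as one sees by conditioning on the corresponding sample and using $K\leq1$. The kernel matrix is positive semi-definite, so $\lambda_n+\K^\circ\geq\lambda$. Hence it is likely that $|\hat\varrho-\varrho|_n\lesssim L^5n^{-1/2}$ and $|\varrho|_n+|y|_n\lesssim1$.

Divide both sums in (\ref{eq:Ghat}) by $zn(n-1)$. By (\ref{eq:expand}), $\norm{K/z}_8\lesssim1$. As in (\ref{eq:replace}), replacing $\hat\varrho$ by $\varrho$ costs $O(\varepsilon|Z_1|_F|Z_2|_F)$ in the numerator and $O(\varepsilon)$ in the denominator. What remains are U-statistics. Tested against unit vectors, their kernels are bounded in $L^2$, so their variances are $O(1/n)$. The population denominator is bounded below by (\ref{eq:G2}). We obtain (\ref{eq:sample2}) as at the end of the proof of Lemma \ref{lem:sample1}.

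With $M=I+hG$, we have $\Sigma^+-F=2h\sym(N\Sigma M)+h^2N\Sigma N$. By (\ref{eq:sample2}),
\[
|N\Sigma M|_F\lesssim\varepsilon\sqrt d\,L^2\lesssim\delta,\qquad |N\Sigma^{1/2}|_F^2\lesssim\varepsilon^2d\Tr\Sigma\lesssim\delta^2 .
\]
This gives the Frobenius bound. The trace norm of $\Sigma^+-F$ is at most
\[
2h|N\Sigma^{1/2}|_F|\Sigma^{1/2}M|_F+h^2|N\Sigma^{1/2}|_F^2\lesssim h\varepsilon\sqrt d\,\Tr\Sigma\lesssim h\delta\Tr\Sigma . \qedhere
\]
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}
(Theorems \ref{thm:main} and \ref{thm:plain}) We work on the event of Proposition \ref{prop:search}, and we assume the likely event of Lemma \ref{lem:sample2} at each later step which starts in $\mathcal R_*$. The total probability of failure is $O(L^{-3}+TL^{-10})=O(L^{-1})$. By (\ref{eq:Psi}), $\Psi\geq c_1$ at time $t_*$, so $\Sigma_{t_*}\in\mathcal R_*$.

As long as the iterates lie in $\mathcal R_*$, Proposition \ref{prop:monotone} and Lemma \ref{lem:sample2} give
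\begin{align}
|C^+|_F&\leq|C|_F+O(hL^{-15}),\label{eq:r1}\\
\Tr C^+&\leq(1-c_2h)\Tr C+O(hL^{-10}),\label{eq:r2}\\
A^+&=A+h(\Gamma A+A\Gamma)+O(hL^{-3}).\label{eq:r3}
\end{align}
By (\ref{eq:r2}), $z^+\geq z-O(hL^{-10})$. Since $\Psi$ is nondecreasing and Lipschitz in $z$, and $\norm{A^+-A}^2\lesssim h^2L^4=hL^{-3}$, Taylor's formula in $A$ yields
\begin{equation}\label{eq:r4}
\Psi(A^+,z^+)\geq\Psi(A,z)+c_1h\Tr(\Gamma A\Gamma)-O(hL^{-3}).
\end{equation}
The total remaining time is at most $hT\leq L^2+1$. Summing (\ref{eq:r1}), the trace of (\ref{eq:r3}), and (\ref{eq:r4}), we obtain
\[
|C|_F\leq\tfrac32\kappa+O(L^{-13}),\qquad \Tr A\leq2a_1L^2+O(1),\qquad \Psi\geq c_1-O(L^{-1}).
\]
By induction, the iterates stay in $\mathcal R_*$ up to time $T$.

At time $t_*$ we have $\Tr C\leq\sqrt d$, and $h(t-t_*)\gtrsim L^2$ for $t\geq T/2$. So (\ref{eq:r2}) gives $\Tr C_t\lesssim L^{-10}$ for these $t$. The function $\varphi$ is Lipschitz on the positive cone and $\varphi(0)=0$. Hence (\ref{eq:Psi}) gives $\Tr A_t\gtrsim\varphi(A_t)\gtrsim1$. This proves item 1.

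For $t\geq T/2$ we now have $z=1-o(1)$. Then (\ref{eq:G2}) gives $\dep(\Sigma_t)\gtrsim1$, which is item 2.

Finally, $D\J=-\dep\,G$ and $\dep$ is bounded. For $t\geq T/2$, (\ref{eq:G2}) gives
\[
|D\J|^2_{\mathfrak g}\lesssim|\Sigma^{1/2}G|_F^2\lesssim\Tr(\Gamma A\Gamma)+\Tr C+\eta^2\Tr\Sigma\lesssim\Tr(\Gamma A\Gamma)+L^{-8}.
\]
Since $\Psi$ is bounded, summing (\ref{eq:r4}) shows that $\sum_{t_*\leq t<T}h\Tr(\Gamma A\Gamma)\lesssim1$. Dividing by $hT/2\asymp L^2$ proves item 3.
\end{proof}

\section*{Postscript: comparison with earlier work}

\subsection*{Kernel methods}

The static theory of kernel learning is developed in \cite{LR0,CLLR,RLJ}. Chen, Li, Liu and Ruan \cite{CLLR} allow general independent noise, and treat \emph{global minimizers}, including empirical ones as $n\to\infty$ in fixed dimension. The de-noising results for stationary points \cite{RLJ} and for the flow \cite{LR} concern the population functional with Gaussian noise. Theorem \ref{thm:LR} is the one substantial input that we take from this work.

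In high dimension, Zhu, Davis, Drusvyatskiy and Fazel \cite{ZDDF} recover the whole central subspace from the gradients of a fixed kernel fit on the hypercube. They use $d^{p+\epsilon}$ samples, where $p$ is a degree at which all relevant directions are visible. Their setting is different, since they do not require the irrelevant directions to be independent of the signal. The link between the sample size and the order of the moments seen by a kernel statistic was studied for two-sample tests by Yan and Zhang \cite{YZ}.

\subsection*{Methods with exponent $k/2$}

For Gaussian single-index models, Damian, Nichani, Ge and Lee \cite{DNGL} reach the exponent $k/2$ by gradient descent on a smoothed loss. Smoothing is closely related to taking partial traces of the leading Hermite tensor. As observed in \cite{DLB}, these traces can vanish for multi-index models, and they do in Example \ref{eg:parity}. Our argument is unaffected, because $P(I)$ is the mean of a square.

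For tensor PCA, Ding, Gu, Liu and Fang \cite{DGLF} reach the exponent $\lceil k/2\rceil$ by stochastic gradient ascent on a matrix parameter, which is initialized at the identity and normalized in Frobenius norm. This is the closest precedent for our initial data. Using two independent samples to debias a product is an old device; see for instance \cite{Baird}.

For multi-index models, sharp exponents were obtained with spectral methods by Damian, Lee and Bruna \cite{DLB} for Gaussian inputs, and by Latourelle-Vigeant and Misiakiewicz \cite{LM} for spherically symmetric inputs. These methods do more than ours, in that they recover all of $S$. The importance of deleting the diagonal terms from a sum over pairs is explained in \cite{DLB}; in (\ref{eq:Ghat}) the deletion is automatic. The model of two independent complementary subspaces with general laws was studied by Vempala and Xiao \cite{VX}, using moment tensors.

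We are not aware of a published guarantee with exponent $k/2$, for any algorithm, which covers an unknown subspace and input laws as general as ours. Nor do we know a published one for a gradient method on a least squares objective with an arbitrary multi-index link.

\subsection*{Open problems}

\begin{itemize}
\item Our schemes use fresh batches. How many samples does the exact flow of a single empirical functional $\J_n$ need, from the same initial data?
\item When $r>1$, which directions of $S$ are present in the limit? Can the remaining ones be found by restarting the scheme, at the leap exponent of \cite{DLB}?
\item Is the extra factor $\sqrt d$ in Theorem \ref{thm:plain} necessary? For $k\leq2$, can the exponent $3/2$ in Theorem \ref{thm:main} be lowered to $1$?
\end{itemize}

\end{document}
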